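# Orthogonal NMF through Nonnegative Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation scheme of Asteris, Papailiopoulos and Dimakis for Orthogonal Nonnegative Matrix Factorization (ONMF) replaces the input by a low-rank sketch. For a constant target dimension, rank $O(1/\epsilon)$ preserves the objective up to an additive relative error $\epsilon$. That sketch may have negative entries, so it is no longer an ONMF instance. We ask how large a sketch must be if it has to remain nonnegative.

We show that for any constant target dimension the answer is
$$\Theta\!\left(\frac{1}{\epsilon^{2}\sqrt{\log(1/\epsilon)}}\right),$$
whether size is measured by rank or by number of columns. Nonnegativity thus almost squares the size. Nevertheless, the $O(1/\epsilon^2)$ bound of column sampling is not optimal, although no nonnegative sketch inside the column space of the input can improve on it.

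Equivalently, the optimal rate for approximating a completely positive matrix of unit trace by one of cp-rank $r$, in spectral norm, is $r^{-1/2}(\log r)^{-1/4}$.

## 1 Introduction

**Orthogonal NMF** In ONMF [2], a nonnegative $m\times n$ matrix $M$ is approximated in Frobenius norm by a product $WH^\top$, where $H\ge 0$ and $W$ belongs to
$$\mathcal W_k\triangleq\{W\in\mathbb R^{m\times k}:\ W\ge0,\ W^\top W=I_k\}.$$
The best second factor is $H=M^\top W$, with squared error $\|M\|_F^2-\|M^\top W\|_F^2$. The task is therefore to maximize $\|M^\top W\|_F^2$ over $\mathcal W_k$.

Asteris, Papailiopoulos and Dimakis [1] obtain an additive approximation scheme for constant $k$ by carrying out this maximization on a truncated singular value decomposition (SVD) of $M$. The truncation is a valid substitute for $M$ in the following sense. A matrix $S$ with $m$ rows is a *$(k,\epsilon)$-sketch* of $M$ if
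$$\left|\,\|S^\top W\|_F^2-\|M^\top W\|_F^2\,\right|\le\epsilon\|M\|_F^2\qquad\text{for all }W\in\mathcal W_k. \tag{1}$$
The truncated SVD of rank $\lceil k/\epsilon\rceil$ satisfies (1).

**Nonnegative Sketches** Truncation destroys nonnegativity. The reduced problem in [1] is consequently an instance of Nonnegative PCA on a signed matrix, to which ONMF solvers do not apply. Could a better sketch avoid this?

A *nonnegative* sketch would reduce ONMF to a smaller instance of itself. Any solver could be run on it, and a factor $W$ within $\gamma$ of optimal for $S$ would be within $\gamma+2\epsilon\|M\|_F^2$ of optimal for $M$. Sampling and rescaling $\lceil k/\epsilon^2\rceil$ columns gives such a sketch [6]. The question is where the optimal size lies between $1/\epsilon$ and $1/\epsilon^2$.

**Our Contributions** We determine this size for every constant $k$. Throughout, hidden constants are absolute unless stated otherwise, and $\epsilon$ is smaller than an absolute constant.

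**Theorem 1.** (Upper bound) *For any nonnegative $m\times n$ matrix $M$ and integer $r\ge2$, there is a nonnegative $m\times r$ matrix $S$ such that*
$$\|SS^\top-MM^\top\|_2=O\!\left(\frac{\|M\|_F^2}{r^{1/2}(\log r)^{1/4}}\right).$$
*In particular, $M$ has a nonnegative $(k,\epsilon)$-sketch with $O\big(k^2/(\epsilon^2\sqrt{\log(k/\epsilon)})\big)$ columns.*

The matching lower bound holds even if the sketch may have arbitrarily many columns.

**Theorem 2.** (Lower bound) *For any $k\ge1$ and $\epsilon$, there is a nonnegative matrix all of whose nonnegative $(k,\epsilon)$-sketches have rank $\Omega\big(1/(\epsilon^2\sqrt{\log(1/\epsilon)})\big)$.*

The SVD, random projections, column selection and column clustering all produce sketches of the form $S=MR$. No sketch of that form achieves Theorem 1, however $R$ depends on $M$.

**Theorem 3.** (Linear sketches) *For any $k\ge1$ and $\epsilon$, there is a nonnegative matrix $M$ all of whose nonnegative $(k,\epsilon)$-sketches of the form $MR$ have rank $\Omega(1/\epsilon^2)$.*

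**Related Work** Following [1], approximation algorithms for ONMF were given by Charikar and Hu [3] and by Bhaskara et al. [4]. The latter also work with a signed SVD sketch. Condition (1) is an additive form of the projection-cost preservation of Cohen et al. [5], who obtain the stronger relative guarantee from $\lceil k/\epsilon\rceil$ singular vectors or $O(k/\epsilon^2)$ rescaled columns. Column selection [5, 6, 7] is the closest earlier work. To our knowledge it gave the smallest known nonnegative sketches, and no lower bound beyond the signed one was known for general nonnegative sketches.

Chaudhry and Rebrova [8] address the loss of nonnegativity under sketching for multiplicative NMF updates. Low-rank approximations with nonnegative entries are computed in [9, 10]. For exact factorizations, the cp-rank can be quadratic in the rank [11]. Dimension-free bounds on approximate positive ranks follow from the approximate Carathéodory theorem [12], which is again a sampling argument.

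Our upper bound borrows several tools. Sparsification by repeated signing appears in Talagrand [13] and in Reis and Rothvoss [14]. We use Beck's pigeonhole method for partial colorings [15], an energy decrement in the style of Frieze and Kannan [16], and the norm with which Montgomery-Smith [17] describes Rademacher tails. The additional idea is to let every row deviate from the common column weights in its own way.

## 2 Constructions and Guarantees

### 2.1 Overview

For constant $k$, condition (1) amounts to approximating $MM^\top$ in spectral norm. We do so by repeatedly removing a constant fraction of the columns. With $n$ columns and $\|M\|_F=1$, deleting some at random and doubling the weight of others causes an error of order $1/\sqrt n$.

We let each row change the common weights by a vector of squared length $O(q)$. This lowers the error to $1/\sqrt{qn}$. A row may now request weight on a deleted column, and we move such weight to similar surviving columns at a cost of $\sqrt{q/(n\log n)}$. The two errors balance at $q=\sqrt{\log n}$.

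The hard instance has the same two scales. It forces a sketch to keep apart about $1/(\epsilon^2\log(1/\epsilon))$ groups of columns, and to spend about $\sqrt{\log(1/\epsilon)}$ dimensions on each.

### 2.2 Main Results

**From ONMF to the Spectral Norm** All three theorems pass through the following comparison.

**Lemma 1.** *Let $\Delta=SS^\top-MM^\top$.*

*(a) If $\|\Delta\|_2\le(\epsilon/k)\|M\|_F^2$, then $S$ is a $(k,\epsilon)$-sketch of $M$.*

*(b) Append $k$ zero rows to $M$. If $S$ consists of the first $m$ rows of a $(k,\epsilon)$-sketch of the enlarged matrix, then $\|\Delta\|_2\le6\epsilon\|M\|_F^2$.*

*Proof.* See Appendix A.1. $\square$

**Column Reduction** Theorem 1 follows by iterating one step, described in Section 3.

**Lemma 2.** *Let $M\ge0$ have $N$ columns, where $N$ exceeds an absolute constant. There is a matrix $M'\ge0$ with at most $39N/40$ columns such that*
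$$\|M'M'^\top-MM^\top\|_2=O\!\left(\frac{\|M\|_F^2}{N^{1/2}(\log N)^{1/4}}\right),\qquad \|M'\|_F\le\big(1+O(N^{-1/5})\big)\|M\|_F.$$

*Proof.* See Appendix A.4, where Theorem 1 is also deduced. $\square$

**Lower Bounds** Theorems 2 and 3 follow from Lemma 1(b) and the next two lemmas, applied with $\eta=18\epsilon$.

**Lemma 3.** *For all sufficiently small $\eta>0$ there is $M\ge0$ with $\|M\|_F^2\le3$ such that every $S\ge0$ with $\|SS^\top-MM^\top\|_2\le\eta$ has rank $\Omega\big(1/(\eta^2\sqrt{\log(1/\eta)})\big)$.*

**Lemma 4.** *For all sufficiently small $\eta>0$ there is $M\ge0$ with $\|M\|_F^2\le3$ such that every $S=MR\ge0$ with $\|SS^\top-MM^\top\|_2\le\eta$ has rank $\Omega(1/\eta^2)$.*

*Proof.* See Appendices A.5 and A.6. $\square$

Table 1 summarizes the resulting picture. The lower bound in its first line is Lemma 1(b) applied to an identity matrix.

| Type of sketch | Optimal rank | Attained by |
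|---|---|---|
| Signed | $\Theta(1/\epsilon)$ | Truncated SVD [1, 5] |
| Nonnegative | $\Theta\big(1/(\epsilon^2\sqrt{\log(1/\epsilon)})\big)$ | Theorem 1 |
| Nonnegative, of the form $MR$ | $\Theta(1/\epsilon^2)$ | Column sampling [6] |

Table 1: Worst-case rank of a $(k,\epsilon)$-sketch. Constants here may depend on $k$.

**Completely Positive Matrices** A matrix is completely positive if it equals $SS^\top$ for some $S\ge0$. Its cp-rank is the least number of columns of such an $S$. Theorem 1 and Lemma 3 give a counterpart of the $1/r$ rate for positive semidefinite matrices.

**Corollary 1.** *The supremum, over completely positive matrices of unit trace and any order, of the spectral distance to the matrices of cp-rank at most $r$ is $\Theta\big(r^{-1/2}(\log r)^{-1/4}\big)$ as $r\to\infty$. The same holds for the distance to the completely positive matrices of rank at most $r$.*

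## 3 The Column Reduction Procedure

We write $\circ$ for the entrywise product, and $T^+,T^-$ for the entrywise positive and negative parts of $T$. The procedure has two ingredients. The first groups columns into *cells*, whose members are almost interchangeable in spectral norm.

**Lemma 5.** *Let $A$ have $n$ columns, each of squared norm at most $1/n$, and let $d\ge1$ be an integer. Then $A=A_0+B$, where $\|B\|_2\le1/\sqrt d$ and $A_0$ has at most $2^{12d}$ distinct columns.*

The second supplies common column weights $1+v_s$ and individual corrections $T_{is}$.

**Lemma 6.** *Let $A\in\mathbb R^{m\times n}$ have columns $a_s$ with $\|a_s\|^2\le1/n$. Suppose $n$ is sufficiently large, and put $q=\lceil\sqrt{\log n}\rceil$. There are $v\in\{-1,0,1\}^n$ and $T\in\mathbb R^{m\times n}$ such that:*

*(i) at least $n/8$ entries of $v$ equal $-1$, and $\big|\sum_sv_s\|a_s\|^2\big|\le4/\sqrt n$;*

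*(ii) $|v_s+T_{is}|\le1$ for all $i,s$, and every row of $T$ has norm at most $2\sqrt q$;*

*(iii) the matrix*
$$\mathcal R(v,T)\triangleq A\,\mathrm{diag}(v)A^\top+(A\circ T)A^\top+A(A\circ T)^\top \tag{2}$$
*has spectral norm $O(1/\sqrt{qn})$.*

These are proved in Appendices A.2 and A.3. The matrix (2) is the first-order effect of the weights and corrections on the Gram matrix. Procedure 1 realizes this effect with nonnegative columns.

---

**Procedure 1** `ReduceColumns`

**input** $M\ge0$ with $N$ columns, scaled so that $\|M\|_F^2=1/2$

1. Apply Lemma 5, with $d=\lfloor(\log_2N)/24\rfloor$, to the columns of squared norm at most $1/N$. Columns that agree in $A_0$ form a cell.
2. In each cell, call half of the columns (rounded down) *active* and the others *reserve*. Collect them in matrices $A$ and $A'$.
3. For active $s$ and reserve $s'$ in the same cell, let $\Gamma_{ss'}$ be the reciprocal of the number of reserve columns in that cell. All other entries of $\Gamma$ are zero.
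4. Obtain $v,T$ from Lemma 6 applied to $A$.
5. Delete the active columns with $v_s=-1$. In the others, replace $A_{is}$ by $A_{is}(1+v_s-T^-_{is})/\sqrt{1+v_s}$.
6. Replace $A'$ by $A'+(A\circ T^+)\Gamma$.

**output** the resulting matrix $M'$

---

Negative corrections are made in place, where (ii) ensures that enough weight is available. Positive corrections are spread over the reserve columns of the cell. Spreading also keeps the Frobenius norm from growing appreciably, which is what allows the step to be repeated.

## 4 The Hard Instances

**General Sketches** Given $\eta$, put
$$t=\lceil16\ln(1/\eta)\rceil,\qquad \ell=\lfloor\sqrt t\rfloor,\qquad\delta=10^{-4},\qquad N=\left\lfloor\frac{\delta^2}{\eta^2t}\right\rfloor .$$
Choose a code $\mathcal C\subseteq\{0,1\}^t$ of $N$ words with pairwise Hamming distances greater than $t/4$. A greedy choice succeeds, because a ball of radius $t/4$ contains at most an $e^{-t/8}\le\eta^2$ fraction of the cube.

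The columns of $M$ are the pairs (word, symbol) in $\mathcal C\times[\ell]$. We identify a function on this set with its vector of values divided by $\sqrt{N\ell}$, so that inner products are averages. There are three kinds of rows:

- *Bit rows* $t^{-1/2}f_{b,\sigma}$, for $b\in[t]$ and $\sigma\in\{0,1\}$, where $f_{b,\sigma}$ indicates that bit $b$ of the word is $\sigma$.
- *Symbol rows* $h_a$, for $a\in[\ell]$, indicating that the symbol is $a$.
- *Probe rows* $2^{-\ell/2}z_{\omega,B}$, for $\omega\in\mathcal C$ and $B\subseteq[\ell]$, where $z_{\omega,B}$ indicates $\{\omega\}\times B$.

Thus $\|M\|_F^2=1+1+\frac12$.

The proof decodes a word and a symbol from every column of a nonnegative sketch. Since nothing can cancel, the sketch of $z_{\omega,B}$ must draw most of its inner products from columns whose words are close to $\omega$. On those columns it must also reproduce the arbitrary set $B$. This forces rank $\Omega(N\ell)$.

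**Linear Sketches** Let $n=2^t$ be the largest power of two not exceeding $1/(64\eta^2)$, and index the columns by $\{0,1\}^t$. The matrix consists of the row $\mathbf 1^\top/\sqrt n$, the block $I_n/\sqrt n$, and the $2t$ indicator vectors of the half-cubes, each divided by $\sqrt{nt}$. Here $\|M\|_F^2=3$.

## 5 Conclusions

For a constant target dimension, the smallest nonnegative sketches for ONMF have size $\Theta\big(1/(\epsilon^2\sqrt{\log(1/\epsilon)})\big)$. Negative entries are therefore essential to a sketch of rank $O(1/\epsilon)$ such as the one used in subspace exploration.

Two matters remain open. Our bounds do not determine the dependence on $k$ when $k$ grows. Also, Theorem 1 is an existence result, since the pigeonhole step of Lemma 6 does not give a polynomial-time construction.

## References

[1] M. Asteris, D. Papailiopoulos, A. G. Dimakis. Orthogonal NMF through subspace exploration. *NIPS*, 2015.

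[2] C. Ding, T. Li, W. Peng, H. Park. Orthogonal nonnegative matrix t-factorizations for clustering. *KDD*, 2006.

[3] M. Charikar, L. Hu. Approximation algorithms for orthogonal non-negative matrix factorization. arXiv:2103.01398, 2021.

[4] A. Bhaskara, S. Mahabadi, M. R. Pittu, A. Vakilian, D. P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

[5] M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

[6] P. Drineas, R. Kannan, M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.*, 2006.

[7] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[8] A. Chaudhry, E. Rebrova. Learning nonnegative matrix factorizations from compressed data. arXiv:2409.04994, 2024.

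[9] G.-J. Song, M. K. Ng. Nonnegative low rank matrix approximation for nonnegative matrices. *Appl. Math. Lett.*, 2020.

[10] S. A. Matveev, S. Budzinskiy. Sketching for low-rank nonnegative matrix approximation: Numerical study. arXiv:2201.11154, 2022.

[11] J. H. Drew, C. R. Johnson, R. Loewy. Completely positive matrices associated with M-matrices. *Linear Multilinear Algebra*, 1994.

[12] G. De las Cuevas, A. Klingler, T. Netzer. Approximate tensor decompositions: Disappearance of many separations. *J. Math. Phys.*, 2021.

[13] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.

[14] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[15] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.

[16] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

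[17] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[18] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998.

# Supplemental Material

## A Proofs

### A.1 Proof of Lemma 1

Part (a) follows from $|\mathrm{Tr}(W^\top\Delta W)|\le k\|\Delta\|_2$.

For (b), put $\epsilon'=\epsilon\|M\|_F^2$. Apply (1) to the $k$ coordinate vectors of the appended rows. It shows that the last $k$ rows of the sketch have total squared norm at most $\epsilon'$. Now replace one of these coordinate vectors by a nonnegative unit vector $w$ supported on the first $m$ rows. This gives $|w^\top\Delta w|\le2\epsilon'$. For an arbitrary unit vector $w$,
$$w^\top\Delta w=2(w^+)^\top\Delta w^++2(w^-)^\top\Delta w^--|w|^\top\Delta|w|,$$
which has absolute value at most $6\epsilon'$. $\square$

### A.2 Proof of Lemma 5

Put $\gamma=1/(2\sqrt{dn})$ and start with $B=A$. While $\|B\|_2>1/\sqrt d$, choose a unit vector $u$ with $\|B^\top u\|>1/\sqrt d$. Round each entry of $B^\top u$ toward zero to a multiple of $\gamma$, obtaining $\gamma z$ with $z\in\mathbb Z^n$. Replace $B$ by $B-\gamma uz^\top$.

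The squared norm of column $s$ falls by at least $\gamma^2z_s^2$. Moreover,
$$\|\gamma z\|\ge1/\sqrt d-\gamma\sqrt n=1/(2\sqrt d).$$
Since $\|A\|_F\le1$, there are at most $4d$ steps.

Column $s$ of $A_0=A-B$ is determined by the integers $z_s$ used in these steps. Their squares, and hence their absolute values, sum to at most $1/(n\gamma^2)=4d$. The number of such sequences is at most $2^{4d}\binom{8d}{4d}\le2^{12d}$. $\square$

### A.3 Proof of Lemma 6

The proof uses Lemmas 7 and 9 of Appendix B. Appending zero rows if necessary, assume $m\ge n$. Put $p=q^2$ and $J=\lceil n^{3/4}\rceil$. Let $U$ contain the $p$ leading left singular vectors of $A$, and let $P=UU^\top$. Let $Q$ project onto the orthogonal complement of the $J$ leading ones. Since $\|A\|_F\le1$,
$$\|(I-P)A\|_2\le1/q,\qquad\|QA\|_2\le J^{-1/2}. \tag{3}$$

Let $\mathcal D$ be the compact convex set of matrices $\theta\in[0,2]^{m\times n}$ whose rows have norm at most $2\sqrt q$. For $\xi\in\{\pm1\}^n$ and $\theta\in\mathcal D$, define
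$$F(\xi,\theta)=(A-A\circ\theta)\,\mathrm{diag}(\xi)A^\top .$$
This is affine in $\theta$, and $\|F(\xi,\theta)\|_2\le1$. Below, $\xi$ is uniformly random.

**Step 1: choosing the corrections.** We show that, with probability $1-o(1)$,
$$\min_{\theta\in\mathcal D}\|QF(\xi,\theta)U\|_2=O(1/\sqrt{qn}). \tag{4}$$
For a $p\times p$ matrix $G$ with $\|G\|_F\le1$, let
$$\Psi_G(\xi)=\min_{\theta\in\mathcal D}\|QF(\xi,\theta)UG\|_F .$$
Write $A_i,\theta_i$ for the $i$th rows of $A,\theta$. Row $i$ of $F(\xi,\theta)UG$ is the transpose of $\Phi_i(\xi-\theta_i\circ\xi)$, where $\Phi_i=(UG)^\top A\,\mathrm{diag}(A_i)$. Its nuclear norm satisfies
$$\|\Phi_i\|_*\le\|UG\|_F\,\|A\,\mathrm{diag}(A_i)\|_F\le\|A_i\|/\sqrt n .$$
As $\theta_i$ varies, $\xi-\theta_i\circ\xi$ ranges over the set $\mathcal Y(\xi)$ of Appendix B. Dropping $Q$ and applying Lemma 9 to each row gives $\mathbb E\Psi_G^2=O(1/(qn))$. Hence $\Psi_G=O(1/\sqrt{qn})$ on at least half of the cube.

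Suppose $\xi,\xi'$ differ in at most $\kappa=n^{2/3}$ positions. By (3) and Lemma 7, every $\theta\in\mathcal D$ satisfies
$$\big\|Q\big(F(\xi,\theta)-F(\xi',\theta)\big)UG\big\|_F\le\big(J^{-1/2}+2\sqrt{q/n}\big)\cdot2\sqrt{\kappa/n}=O(n^{-13/24}).$$
Thus $|\Psi_G(\xi)-\Psi_G(\xi')|=o(1/\sqrt{qn})$. A random point has Hamming distance more than $\kappa$ from a set of measure at least $1/2$ with probability at most $2e^{-\kappa^2/(2n)}$ [18]. So for each $G$, the bound $\Psi_G=O(1/\sqrt{qn})$ fails with probability at most $2e^{-n^{1/3}/2}$.

The function $G\mapsto\Psi_G(\xi)$ is $1$-Lipschitz in Frobenius norm. The Frobenius unit ball has a $(1/n)$-net of size $(3n)^{p^2}=e^{O(\log^3n)}$. A union bound gives $\max_G\Psi_G=O(1/\sqrt{qn})$ with probability $1-o(1)$.

Finally, $\|QF(\xi,\theta)UG\|_F^2$ is convex in $\theta$ and linear in $\Sigma=GG^\top$. The latter ranges over the compact convex set of positive semidefinite matrices of trace at most one. The minimax theorem therefore gives
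$$\min_\theta\|QF(\xi,\theta)U\|_2^2=\max_G\Psi_G(\xi)^2,$$
which proves (4).

**Step 2: good sign vectors.** Let $X_s=(I-P)a_sa_s^\top(I-P)$. Expand the fourth power and use $\mathrm{Tr}(XYXY)\le\mathrm{Tr}(X^2Y^2)$ for symmetric $X,Y$. Since $X_s^2\preceq X_s/n$, we obtain
$$\mathbb E\,\mathrm{Tr}\Big[\Big(\sum_s\xi_sX_s\Big)^4\Big]\le3\,\mathrm{Tr}\Big[\Big(\sum_sX_s^2\Big)^2\Big]\le\frac3{n^2}\,\mathrm{Tr}\Big[\Big(\sum_sX_s\Big)^2\Big]\le\frac3{n^2q^2}.$$
The last step uses (3). Thus $\|\sum_s\xi_sX_s\|_2=O(1/\sqrt{qn})$ with probability at least $9/10$. By Chebyshev's inequality, $|\sum_s\xi_s\|a_s\|^2|\le4/\sqrt n$ with probability at least $15/16$.

Call $\xi$ *good* if these two events and (4) hold. At least half of all sign vectors are good. For each of them, fix a minimizer $\theta$ in (4) and put
$$T_\xi=-\theta\,\mathrm{diag}(\xi),\qquad R_\xi=\mathcal R(\xi,T_\xi)=F(\xi,\theta)+A(A\circ T_\xi)^\top .$$
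The pair $(\xi,T_\xi)$ satisfies (ii), and $\|A\circ T_\xi\|_2\le2\sqrt{q/n}$ by Lemma 7. Consequently,
$$\begin{aligned}\|(I-P)R_\xi(I-P)\|_2&\le\Big\|\sum_s\xi_sX_s\Big\|_2+\frac4q\sqrt{\frac qn}=O(1/\sqrt{qn}),\\ \|QR_\xi P\|_2&\le\|QF(\xi,\theta)U\|_2+2\sqrt{\frac q{Jn}}=O(1/\sqrt{qn}).\end{aligned} \tag{5}$$

**Step 3: the remaining block.** The matrices $(I-Q)R_\xi P$ have bounded spectral norm and lie in a space of dimension $Jp$. They can be divided into $O(n)^{Jp}=2^{o(n)}$ classes of spectral diameter at most $1/n$. Some class corresponds to $2^{n-o(n)}$ good vectors, more than fit in a Hamming ball of radius $n/4$. Choose $\xi,\xi'$ in this class that differ in more than $n/4$ positions, and set
$$v=(\xi-\xi')/2,\qquad T=(T_\xi-T_{\xi'})/2 .$$
After interchanging $\xi$ and $\xi'$ if necessary, (i) holds. Property (ii) follows from the triangle inequality.

By linearity, $R=\mathcal R(v,T)$ equals $(R_\xi-R_{\xi'})/2$. It satisfies both $O(1/\sqrt{qn})$ bounds in (5), as well as $\|(I-Q)RP\|_2\le1/n$. As $R$ is symmetric,
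$$\|R\|_2\le\|(I-P)R(I-P)\|_2+2\|QRP\|_2+2\|(I-Q)RP\|_2=O(1/\sqrt{qn}).\qquad\square$$

### A.4 Proof of Lemma 2 and Theorem 1

*Proof of Lemma 2.* The case $M=0$ is trivial, and otherwise we rescale and run Procedure 1. At least $N/2$ columns enter its first step, and they form at most $2^{12d}\le\sqrt N$ cells. The number $n$ of active columns therefore satisfies $N/5\le n\le N$, and Lemma 6 applies. At least $n/8\ge N/40$ columns are deleted.

The matrix $\Gamma$ has one constant block per cell, with no more rows than columns and with row sums one. Hence $\|\Gamma\|_2\le1$ and $\mathrm{rank}\,\Gamma\le\sqrt N$. The part $A_0$ from Lemma 5 is constant on cells and cancels in $A-A'\Gamma^\top$. Thus
$$\|A-A'\Gamma^\top\|_2\le2/\sqrt d. \tag{6}$$

By Lemma 6(ii), $T^-_{is}\le1+v_s$. So $M'\ge0$, and $T^-$ vanishes on the deleted columns. Let $\mathcal S$ be the set of surviving active columns and $V=\mathrm{diag}(\sqrt{1+v_s})_{s\in\mathcal S}$, so that $\|V^{-1}\|_2\le1$. Let $M_0$ contain the untouched columns. Then $M'=X+E$, where
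$$X=[\,A_{\mathcal S}V,\ \ A',\ \ M_0\,],\qquad E=[\,-(A\circ T^-)_{\mathcal S}V^{-1},\ \ (A\circ T^+)\Gamma,\ \ 0\,].$$
Direct multiplication gives
$$XX^\top=MM^\top+A\,\mathrm{diag}(v)A^\top,$$
$$EX^\top=(A\circ T)A^\top-(A\circ T^+)(A-A'\Gamma^\top)^\top .$$
Lemma 7 bounds both $\|A\circ T^\pm\|_2$ by $2\sqrt{q/n}$. Together with (6) and Lemma 6(iii), this yields
$$\|M'M'^\top-MM^\top\|_2\le\|\mathcal R(v,T)\|_2+8\sqrt{\frac q{nd}}+\frac{8q}n=O\big(N^{-1/2}(\log N)^{-1/4}\big).$$

The active entries of $M'$ lie between zero and the corresponding entries of $X$. Lemma 6(i) and the rank bound on $\Gamma$ therefore give
$$\|M'\|_F\le\|X\|_F+\|(A\circ T^+)\Gamma\|_F\le\sqrt{\tfrac12+\tfrac4{\sqrt n}}+2N^{1/4}\sqrt{q/n}.$$
This is at most $(1+O(N^{-1/5}))\|M\|_F$. $\square$

*Proof of Theorem 1.* If $r$ is below a sufficiently large absolute constant, take $S=0$. Otherwise apply Lemma 2 until at most $r$ columns remain, and pad with zero columns.

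The column counts $N_0,N_1,\dots$ at which the lemma is applied exceed $r$ and satisfy $N_{j+1}\le39N_j/40$. Hence $\sum_jN_j^{-1/5}=O(1)$, so every intermediate matrix has Frobenius norm $O(\|M\|_F)$. The total error is at most
$$O(\|M\|_F^2)\,(\log r)^{-1/4}\sum_jN_j^{-1/2}=O\big(\|M\|_F^2\,r^{-1/2}(\log r)^{-1/4}\big).$$
The statement about sketches follows from Lemma 1(a). $\square$

### A.5 Proof of Lemma 3

Take the first instance of Section 4, with $\eta$ small enough that $N\ge1/\eta$. Let $S\ge0$, and suppose $\Delta=SS^\top-MM^\top$ has $\|\Delta\|_2\le\eta$. Denote the rows of $S$ by $t^{-1/2}\hat f_{b,\sigma}$, $\hat h_a$ and $2^{-\ell/2}\hat z_{\omega,B}$. Expectations are over a uniform pair $(\omega,B)$, which we often omit from the subscripts.

**Step 1: consequences of the spectral bound.** Probe rows with different words have disjoint supports, and $\|z_{\omega,B}\|^2\le1/N$. So the probe block of $M$ has squared spectral norm at most $1/N$, and that of $S$ at most $1/N+\eta\le2\eta$. For every fixed vector $y$ this means $N\,\mathbb E\langle\hat z,y\rangle^2\le2\eta\|y\|^2$, whence
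$$\mathbb E\,|N\langle\hat z,y\rangle|\le\sqrt{2N\eta}\,\|y\|. \tag{7}$$
Every column of $\Delta$ has norm at most $\eta$. Restricting the bit and symbol columns to the probe rows gives
$$\mathbb E\,\big|N\langle\hat z,\hat f_{b,\sigma}\rangle-N\langle z,f_{b,\sigma}\rangle\big|\le\eta\sqrt{Nt}\le\delta, \tag{8}$$
$$\mathbb E\,\big|N\langle\hat z,\hat h_a\rangle-\mathbf 1[a\in B]/\ell\big|\le\eta\sqrt N\le\delta/\ell. \tag{9}$$

**Step 2: decoding the columns.** For each column $c$ of $S$, let $\lambda(c)=\max_a\hat h_a(c)$, attained at the symbol $a(c)$. Let bit $b$ of the word $w(c)$ be a value of $\sigma$ maximizing $\hat f_{b,\sigma}(c)$. Put $h'_a(c)=\lambda(c)\mathbf 1[a(c)=a]$.

The entries of $S$ are nonnegative, and the symbol rows of $M$ are orthogonal. Therefore
$$\sum_a\|\hat h_a-h'_a\|^2\le\frac12\sum_{a\ne a'}\langle\hat h_a,\hat h_{a'}\rangle=\frac12\sum_{a\ne a'}\Delta_{aa'}\le\ell\eta .$$
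Here we used that both the entry sum and the trace of the symbol block of $\Delta$ have absolute value at most $\ell\eta$. By Cauchy–Schwarz,
$$\sum_a\|\hat h_a-h'_a\|\le\ell\sqrt\eta\le\sqrt{t\eta}. \tag{10}$$

Let $g_b=\hat f_{b,0}+\hat f_{b,1}$. The identity $f_{b,0}+f_{b,1}-\sum_ah_a=0$ is a relation among the rows of $M$, with a coefficient vector of squared norm $2t+\ell\le3t$. Hence $\|g_b-\sum_a\hat h_a\|^2\le3t\eta$. Since $\lambda=\sum_ah'_a$, inequality (10) gives
$$\|\lambda-g_b\|\le3\sqrt{t\eta}. \tag{11}$$

**Step 3: locating the probes.** Associate with $(\omega,B)$ the nonnegative measure $\pi(c)=N\hat z_{\omega,B}(c)\lambda(c)$ on the columns of $S$.

If $w(c)_b=\sigma$, then $\lambda(c)\le2\hat f_{b,\sigma}(c)+|\lambda(c)-g_b(c)|$. Also, $\langle z_{\omega,B},f_{b,1-\omega_b}\rangle=0$. Using (8) for both values of $\sigma$, and then (7) and (11), we get
$$\mathbb E\,\pi\{c:w(c)_b\ne\omega_b\}\le4\delta+3\sqrt2\,\delta\le9\delta .$$
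Summing over $b$ and applying Markov's inequality,
$$\mathbb E\,\pi\{c:\mathrm{dist}(w(c),\omega)>t/8\}\le72\delta. \tag{12}$$
Next, $\pi\{c:a(c)=a\}=N\langle\hat z,h'_a\rangle$. So (7), (9) and (10) give
$$\mathbb E\sum_a\big|\pi\{c:a(c)=a\}-\mathbf 1[a\in B]/\ell\big|\le\delta+\sqrt2\,\delta\le3\delta. \tag{13}$$

**Step 4: counting dimensions.** For $(\omega',a)\in\mathcal C\times[\ell]$, let $K_{\omega',a}$ be the set of columns $c$ with $\mathrm{dist}(w(c),\omega')\le t/8$ and $a(c)=a$. These sets are disjoint by the distance of the code. Put $n=N\ell$, and define a linear map $\Lambda$ into $\mathbb R^n$ by
$$(\Lambda y)(\omega',a)=N\ell\sum_{c\in K_{\omega',a}}y(c)\lambda(c).$$
Then $(\Lambda\hat z_{\omega,B})(\omega',a)=\ell\,\pi(K_{\omega',a})$. The mass in (12) bounds both what is missing from the block $\omega'=\omega$ and what appears in the other blocks. With (13), this gives
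$$\mathbb E\,\big\|\Lambda\hat z_{\omega,B}-\mathbf 1_{\{\omega\}\times B}\big\|_1\le(3+2\cdot72)\delta\ell=147\delta\ell .$$

Choose an independent uniform set $B_\omega$ for every word, and sum over the words. The vector $x=\sum_\omega\mathbf 1_{\{\omega\}\times B_\omega}$ is uniform in $\{0,1\}^n$. Let $L$ be the image under $\Lambda$ of the row space of $S$. The expected $\ell_1$ distance from $x$ to $L$ is at most $147\delta n$, so at least half of all $x$ lie within $294\delta n$ of some $y\in L$. Each such $x$ differs from the pattern $(\mathbf 1[y_j>1/2])_{j}$ in at most $588\delta n\le n/10$ positions.

Let $r=\mathrm{rank}\,S$, so that $\dim L\le r$. These patterns shatter no $r+1$ coordinates. Indeed, such coordinates satisfy a nontrivial relation $\sum_j\beta_jy_j=0$ on $L$, and we may assume $\sum_j\beta_j\ge0$. The pattern $(\mathbf 1[\beta_j>0])_j$ would force $\sum_j\beta_jy_j>0$.

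By the Sauer–Shelah lemma there are at most $\sum_{j\le r}\binom nj$ patterns. If $r\le n/10$, then
$$2^{n-1}\le\Big(\sum_{j\le n/10}\binom nj\Big)^2\le2^{0.94n},$$
which is false for large $n$. Hence $r>N\ell/10=\Omega\big(1/(\eta^2\sqrt t)\big)$. $\square$

### A.6 Proof of Lemma 4

Take the second instance of Section 4. Since $M$ contains $I_n/\sqrt n$, the condition $S=MR\ge0$ implies $R\ge0$ and $\mathrm{rank}\,S=\mathrm{rank}\,R$. Put $K=RR^\top\ge0$, so that $\|M(K-I)M^\top\|_2\le\eta$.

The block pairing the identity with the constant row gives
$$\|K\mathbf 1-\mathbf 1\|^2\le\eta^2n^2\le n/64 .$$
Thus at most $n/4$ rows of $K$ have sum less than $3/4$.

The entry pairing two opposite half-cubes shows that the entries of $K$ between them sum to at most $\eta nt$. Distinct indices differ in some bit, so the off-diagonal entries of $K$ sum to at most $2\eta nt^2$. For small $\eta$, at most $8\eta nt^2\le n/4$ rows have off-diagonal sum greater than $1/4$.

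At least $n/2$ rows remain, each with diagonal entry at least $1/2$ and off-diagonal sum at most $1/4$. They index a strictly diagonally dominant, hence nonsingular, principal submatrix. Therefore $\mathrm{rank}\,S\ge n/2\ge1/(256\eta^2)$. $\square$

## B Auxiliary Technical Results

**Lemma 7.** *If the columns of $A$ have squared norm at most $1/n$ and the rows of $T$ have norm at most $2\sqrt q$, then $\|A\circ T\|_2\le2\sqrt{q/n}$.*

*Proof.* By Cauchy–Schwarz in each row,
$$\|(A\circ T)y\|^2\le4q\sum_{i,s}A_{is}^2y_s^2\le(4q/n)\|y\|^2.\qquad\square$$

In the next two lemmas, $q\ge1$ is an integer, $\xi$ is uniform in $\{\pm1\}^n$, and
$$\mathcal Y(\xi)\triangleq\{y\in[-1,1]^n:\ \|y-\xi\|\le2\sqrt q\}.$$

**Lemma 8.** *Let $L\subseteq\mathbb R^n$ be a subspace of dimension at most $q/100$. With probability at least $1-e^{-q/16}$, the set $\mathcal Y(\xi)$ contains a vector orthogonal to $L$.*

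*Proof.* Assume $L\ne\{0\}$, and consider the norm
$$\nu(h)=\max\{\langle h,u\rangle:\ \|u\|_\infty\le1,\ \|u\|\le\sqrt q\}.$$
Fix $h$ with $\nu(h)=1$. If $h$ has at most $q$ nonzero entries, let $\alpha$ be the indicator of its support. Otherwise let $\alpha_s=\min\{1,|h_s|/\tau\}$, with $\tau>0$ chosen so that $\|\alpha\|^2=q$.

In both cases $u=\alpha\circ\mathrm{sign}(h)$ attains $\nu(h)$. In the second case this holds because $u$ maximizes $\langle h,u\rangle-\tau\|u\|^2/2$ over the cube. Thus $\sum_s\alpha_s|h_s|=1$.

We claim that $\|(\mathbf 1-\alpha)\circ h\|^2\le1/q$. In the first case this vector is zero. In the second, $1=\sum_s\alpha_s|h_s|\ge\tau q$ and $(1-\alpha_s)|h_s|\le\tau\alpha_s$, so the squared norm is at most $\tau^2q\le1/q$.

By Hoeffding's inequality, $\sum_s\xi_s(1-\alpha_s)h_s\le1/2$ except with probability $e^{-q/8}$. The vector $y_h=(\mathbf 1-\alpha)\circ\xi-u$ lies in $\mathcal Y(\xi)$, and on this event
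$$\langle h,\xi\rangle\le3/2,\qquad\langle h,y_h\rangle\le-1/2. \tag{14}$$

Take a $(1/16)$-net of the unit sphere of $(L,\nu)$, of size at most $33^{q/100}$. With probability at least $1-e^{-q/16}$, (14) holds throughout the net. Assume that it does.

The first inequality of (14) bounds the norm of the functional $\langle\cdot,\xi\rangle$ on $(L,\nu)$ by $\frac32\cdot\frac{16}{15}\le2$. For $y\in\mathcal Y(\xi)$, the vector $(y-\xi)/2$ is admissible in the definition of $\nu$. Hence $|\langle h,y\rangle|\le4\nu(h)$ for all $h\in L$ and $y\in\mathcal Y(\xi)$.

By the second inequality of (14), every $h$ on the unit sphere now has some $y\in\mathcal Y(\xi)$ with
$$\langle h,y\rangle\le-\tfrac12+\tfrac4{16}<0 .$$
The orthogonal projection of $\mathcal Y(\xi)$ onto $L$ is thus a compact convex set that cannot be strictly separated from the origin. It therefore contains the origin. $\square$

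**Lemma 9.** *For every matrix $\Phi$ with $n$ columns and nuclear norm $\|\Phi\|_*$,*
$$\mathbb E\min_{y\in\mathcal Y(\xi)}\|\Phi y\|^2=O\big(\|\Phi\|_*^2/q\big).$$

*Proof.* Let $L$ be spanned by the $\lfloor q/100\rfloor$ leading right singular vectors of $\Phi$, or by all of them if there are fewer. Let $\Phi'$ be $\Phi$ composed with the projection onto $L^\perp$. Then
$$\|\Phi'\|_2\le100\|\Phi\|_*/q,\qquad\|\Phi'\|_F^2\le\|\Phi'\|_2\|\Phi\|_*\le100\|\Phi\|_*^2/q .$$

On the event of Lemma 8, choose $y\in\mathcal Y(\xi)$ orthogonal to $L$. Then
$$\|\Phi y\|^2=\|\Phi'y\|^2\le2\|\Phi'\xi\|^2+8q\|\Phi'\|_2^2,$$
and the right side has expectation $O(\|\Phi\|_*^2/q)$.

Off that event, choose $y=\xi$. Since $\mathbb E\|\Phi\xi\|^4\le3\|\Phi\|_F^4$, Cauchy–Schwarz bounds this contribution by $\sqrt3\,\|\Phi\|_F^2e^{-q/32}=O(\|\Phi\|_*^2/q)$. $\square$
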